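\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Eu}{E^u_{n,\omega}}
\newcommand{\Ec}{E^c_{n,\omega}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the sharp relation between unitary and unrestricted\\ rational best approximation to the exponential function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E^c$ be the smallest uniform error with which a rational function of degree at most $n$ approximates $\ee^{\ii\omega x}$ on $[-1,1]$, and let $E^u$ be the smallest error among unitary rational functions. Jawecki proved $E^u/2\le E^c<E^u$ for $\omega>0$. We find the best possible degree-independent bounds for $E^c$ in terms of $E^u$, over the whole range $0<E^u\le2$. The two bounds coincide for $E^u\le 1$. For $1\le E^u\le 2$ the lower bound is $(1-(1/E^u-1/2)^2)^{1/2}$. The upper bound is attained for $n=0$, and $E^c$ approaches the lower bound as $n\to\infty$, uniformly in $\omega$. It follows that, for each fixed value of $E^u$ in $(1,2)$ and all sufficiently large $n$, the unrestricted best approximant is not unique and is not a multiple of a unitary function. We also show that $\omega=\pi n-\pi^{-1}\log(2/E^u)\log n+\cO(1)$ for fixed $E^u\in(0,2)$, and that $E^c<1$ if and only if $\omega<(n+1/2)\pi$.
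\end{abstract}

\section{Introduction}

This paper concerns the approximation problem
\begin{equation*}
r(\ii x)\approx \ee^{\ii\omega x},\qquad x\in[-1,1],
\end{equation*}
for a frequency $\omega>0$. The approximant $r$ is taken from the set $\mathcal R_n$ of quotients of complex polynomials of degree $\le n$, or from its subset of \emph{unitary} functions,
\begin{equation*}
\mathcal U_n:=\{r\in\mathcal R_n : |r(\ii x)|=1 \text{ for all } x\in\R\}.
\end{equation*}
The corresponding minimal errors are
\begin{equation}\label{eq:errors}
\Ec:=\min_{r\in\mathcal R_n}\max_{x\in[-1,1]}|r(\ii x)-\ee^{\ii\omega x}|,
\qquad
\Eu:=\min_{r\in\mathcal U_n}\max_{x\in[-1,1]}|r(\ii x)-\ee^{\ii\omega x}|.
\end{equation}
A minimizer of the first problem is called a \emph{Chebyshev approximant}. Its existence goes back to Walsh~\cite{Wa31}. Complex rational best approximants can fail to be unique~\cite{SV78,GT83}, and no alternation theorem describes them in general. Optimality conditions were given by Ruttan~\cite{Ru85} and by Thiran and Istace~\cite{TI93}; see~\cite{Zh26} for a recent account.

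\smallskip
A minimizer $r^u$ of the second problem is called a \emph{unitary best approximant}. Its theory is due to Jawecki and Singh~\cite{JS23}. They proved that $\Eu<2$ exactly when $\omega<(n+1)\pi$, and that $r^u$ is then unique and has an equioscillating phase error. Algorithms for $r^u$ are given in~\cite{Ja25}, along with estimates of the frequency that leads to a prescribed error. These estimates rest on fitted data or on the limit $\omega\to0$. Unitarity is of interest because it yields norm-preserving integrators for Schr\"odinger equations and other skew-Hermitian problems~\cite{HLW06,Lu08}.

\smallskip
The accuracy lost by imposing unitarity was studied by Jawecki~\cite{Ja24}, whose main theorem is our starting point. It states that
\begin{equation}\label{eq:old}
\Eu/2\le \Ec<\Eu,\qquad \omega>0,
\end{equation}
and that $\Ec=1$ for $\omega\ge(n+1)\pi$. The factor $1/2$ comes from an argument of Levin~\cite{Le86} on real versus complex approximation. The paper~\cite{Ja24} also solves the case $n=0$ and shows that both errors have the same leading term as $\omega\to0$. We know of no published improvement of~\eqref{eq:old}.

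\smallskip
Here we determine the optimal form of~\eqref{eq:old}. We prove $F(\Eu)\le\Ec\le H(\Eu)$ for two explicit functions $F$ and $H$ (Theorem~\ref{thm:bounds}), and we show that neither function can be improved at any point of $(0,2]$ by a bound valid for all degrees (Theorem~\ref{thm:sharp}). The main part of the work concerns the range $1<\Eu<2$. There $F$ follows a second branch, which is the limit of $\Ec$ for large degree, and for large degree the Chebyshev approximant is no longer unique (Corollary~\ref{cor:nonunique}). The proof of optimality uses an asymptotic formula for the frequency at a fixed unitary error (Proposition~\ref{prop:freq}). We also find the exact range of frequencies in which $\Ec=1$ (Proposition~\ref{prop:threshold}).

\section{Main results}

For $E\in(0,2]$ define
\begin{equation*}
F(E):=\begin{cases}
E\sqrt{1-E^2/4}, & E\le 1,\\[1ex]
\sqrt{1-\bigl(\tfrac1E-\tfrac12\bigr)^2}, & E\ge 1,
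\end{cases}
\qquad
H(E):=\begin{cases}
E\sqrt{1-E^2/4}, & E\le \sqrt2,\\[1ex]
1, & E\ge \sqrt2.
\end{cases}
\end{equation*}
Both functions are continuous and nondecreasing, and $F(2)=H(2)=1$. On $(1,2)$ we have $F<H$, because $(1/E-1/2)-(1-E^2/2)=(E-1)^2(E+2)/(2E)$.

\begin{theorem}\label{thm:bounds}
For all $n\ge0$ and $\omega>0$,
\begin{equation}\label{eq:main}
F(\Eu)\le \Ec\le H(\Eu).
\end{equation}
If $1<\Eu<2$, the first inequality is strict. If $\Eu\le1$, the bounds coincide and $(1-(\Eu)^2/2)\,r^u$ is the only Chebyshev approximant.
\end{theorem}
\begin{proof}
See Section~\ref{sec:bounds}.
\end{proof}

Since $E/2<F(E)\le H(E)<E$ for $0<E<2$, Theorem~\ref{thm:bounds} contains~\eqref{eq:old}, and it shows that the factor $1/2$ is attained only for $\omega\ge(n+1)\pi$. For every $n$, the error $\Eu$ takes all values in $(0,2]$ (Remark~\ref{rmk:scale}). Therefore the next theorem shows that both bounds in~\eqref{eq:main} are optimal at every value of $\Eu$.

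\begin{theorem}\label{thm:sharp}
For $n=0$ the upper bound in~\eqref{eq:main} is an equality for all $\omega>0$. The lower bound is attained in the limit of large degree:
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\ \sup_{\omega>0}\ \bigl(\Ec-F(\Eu)\bigr)=0.
\end{equation}
Moreover, for each $E_0\in[1,2)$ there is a constant $C$ such that
\begin{equation}\label{eq:rate}
\Ec\le F(\Eu)+\frac{C}{\sqrt{\log n}}\qquad\text{whenever } n\ge2 \text{ and } \Eu\le E_0.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:sharp}.
\end{proof}

We do not claim that the rate in~\eqref{eq:rate} is optimal. For fixed $n\ge1$ and $1<\Eu<2$ we do not in general determine $\Ec$ exactly. However, the last assertion of Theorem~\ref{thm:bounds} does not extend beyond $\Eu=1$.

\begin{corollary}\label{cor:nonunique}
For each compact set $J\subset(1,2)$ there is $n_0$ with the following property. If $n\ge n_0$ and $\Eu\in J$, then there are at least two Chebyshev approximants, and no Chebyshev approximant is a constant multiple of a unitary function.
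\end{corollary}

The following result locates the frequencies at which these effects occur.

\begin{proposition}\label{prop:freq}
For each compact set $J\subset(0,2)$ there is a constant $C$ such that
\begin{equation*}
\Bigl|\,\omega-\pi n+\frac{\log n}{\pi}\,\log\frac{2}{\Eu}\Bigr|\le C
\qquad\text{whenever } n\ge1 \text{ and } \Eu\in J.
\end{equation*}
\end{proposition}

It is proved in Section~\ref{sec:sharp}. The logarithmic correction resembles the one found by Landau and Widom for time and frequency limiting~\cite{LW80}, but their result is not used. Our last statement sharpens the condition $\omega\ge(n+1)\pi$ of~\cite{Ja24}.

\begin{proposition}\label{prop:threshold}
For all $n\ge0$, we have $\Ec<1$ if $0<\omega<(n+1/2)\pi$, and $\Ec=1$ otherwise.
\end{proposition}

Two elementary remarks prepare the proofs.

\begin{remark}\label{rmk:scale}
In all proofs we use the variable $t=\omega x$. Thus we approximate $\ee^{\ii t}$ on $[-\omega,\omega]$ by $r(t)$ with $r\in\mathcal R_n$, and unitarity means $|r|=1$ on $\R$. We write $r^*(z):=\overline{r(\bar z)}$. The unitary functions of degree $\le n$ are the quotients $P/P^*$, where $P$ is a polynomial of degree $\le n$ without real zeros~\cite[Propositions~2.1 and~2.2]{JS23}.

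This formulation shows that both errors are nondecreasing in $\omega$. From~\eqref{eq:errors} we get $|\Eu-E^u_{n,\omega'}|\le|\omega-\omega'|$. Since $\Eu$ is positive, tends to $0$ as $\omega\to0$, and equals $2$ for $\omega\ge(n+1)\pi$, its range is $(0,2]$.
\end{remark}

\begin{remark}\label{rmk:multiples}
Let $r$ be unitary with uniform error $E$, and let $\lambda\ge0$. The minimum of $\re(r(t)\ee^{-\ii t})$ on $[-\omega,\omega]$ is $1-E^2/2$. Hence
\begin{equation}\label{eq:multiple}
\max_{|t|\le\omega}|\lambda r(t)-\ee^{\ii t}|^2=1+\lambda^2-2\lambda(1-E^2/2).
\end{equation}
The right-hand side is minimal for $\lambda=\max\{0,1-E^2/2\}$, where it equals $H(E)^2$. The phase of a complex factor can be absorbed into $r$. So $H(\Eu)$ is the smallest error attained by constant multiples of unitary functions of degree $\le n$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:nonunique}]
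The function $H-F$ has a positive minimum on $J$. By Theorem~\ref{thm:sharp}, $\Ec<H(\Eu)\le1$ for large $n$, and Remark~\ref{rmk:multiples} gives the second assertion. For the first we use a symmetry, as Saff and Varga~\cite{SV78} did with complex conjugation for real functions. Let $r$ be a Chebyshev approximant and $c:=(1-(\Ec)^2)^{1/2}$. The disc $|z-1|\le\Ec$ is invariant under $z\mapsto c^2/\bar z$. Applying this to $z=r(t)\ee^{-\ii t}$ shows that $c^2/r^*$ is also a Chebyshev approximant. It differs from $r$, since otherwise $r/c$ would be unitary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
The function $r=0$ gives $\Ec\le1$. We show that $\Ec<1$ is equivalent to $E^u_{2n,2\omega}<2$, which in turn is equivalent to $2\omega<(2n+1)\pi$ by~\cite[Proposition~4.5]{JS23}.

Suppose that an irreducible fraction $p/q\in\mathcal R_n$ has error $<1$. Then $P:=pq^*$ satisfies $\re(P(t)\ee^{-\ii t})>0$ on $[-\omega,\omega]$. On this interval
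\begin{equation}\label{eq:square}
\frac{P(t)}{P^*(t)}\,\ee^{-2\ii t}=\frac{(P(t)\ee^{-\ii t})^2}{|P(t)|^2}\neq-1,
\end{equation}
and so $E^u_{2n,2\omega}<2$.

Conversely, if $E^u_{2n,2\omega}<2$, then~\eqref{eq:square} holds for some $P$ of degree $\le2n$ without real zeros. Then $\re(P(t)\ee^{-\ii t})$ does not vanish on $[-\omega,\omega]$, and we may assume it is positive. Factor $P=pq^*$ with $\deg p,\deg q\le n$. The function $\re(\ee^{-\ii t}p(t)/q(t))$ is positive as well, so $\lambda p/q$ has error $<1$ for small $\lambda>0$.
\end{proof}

\begin{example}
Suppose $\Eu=\sqrt2$. Then~\eqref{eq:old} places $\Ec$ between $1/\sqrt2$ and $\sqrt2$, whereas Theorem~\ref{thm:bounds} gives
\begin{equation*}
0.978\ldots=\bigl(\tfrac14+\tfrac1{\sqrt2}\bigr)^{1/2}<\Ec\le1.
\end{equation*}
The right endpoint is attained for $n=0$, and the left endpoint is the limit as $n\to\infty$.

Next, let $\omega_n=\pi n-\kappa\log n$ with a fixed $\kappa>0$. Proposition~\ref{prop:freq} and monotonicity in $\omega$ give $E^u_{n,\omega_n}\to2\ee^{-\pi\kappa}$. By~\eqref{eq:limit}, $E^c_{n,\omega_n}\to F(2\ee^{-\pi\kappa})$. For large $n$, the Chebyshev approximant is unique if $\kappa>(\log2)/\pi$, and it is not unique if $\kappa<(\log 2)/\pi$.
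\end{example}

\section{Proof of Theorem~\ref{thm:bounds}}\label{sec:bounds}

Proposition~\ref{prop:T} shows that a holomorphic change of variable turns the error of the unitary best approximant into an explicit periodic function. Proposition~\ref{prop:eig} uses this to locate the eigenvalues of a matrix attached to $2n+2$ nodes, and Proposition~\ref{prop:rigid} converts that information into a lower bound. The section ends with the proof of the theorem.

\smallskip
Let $0<\omega<(n+1)\pi$, let $s(t):=r^u(\ii t/\omega)$, and let $\C_+$ be the open upper half-plane. We use the following results of~\cite[Theorem~5.1, Proposition~7.5 and Corollary~10.1]{JS23}, stated in the variable $t$.
\begin{itemize}
\item We have $s=m/m^*$, where $m$ is a polynomial of degree exactly $n$ whose zeros $z_1,\dots,z_n$ lie in $\C_+$.
\item Put $W(z):=s(z)\ee^{-\ii z}$. There are a real-analytic function $\theta\colon\R\to\R$ with $W=\ee^{\ii\theta}$, a number $\alpha\in(0,\pi)$, and points $-\omega=\eta_1<\dots<\eta_{2n+2}=\omega$ such that
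\begin{equation*}
|\theta|\le\alpha\ \text{ on } [-\omega,\omega],\qquad \theta(\eta_j)=(-1)^{j+1}\alpha,\quad j=1,\dots,2n+2.
\end{equation*}
\end{itemize}
For $n=0$ these hold with $s=1$ and $\alpha=\omega$. We set
\begin{equation*}
\rho:=\sin(\alpha/2)=\Eu/2,\qquad \sigma:=(\pi+\alpha)/2,\qquad \Gamma:=\{\ee^{\ii\varphi}:|\varphi|\le\alpha\}.
\end{equation*}
Differentiation gives
\begin{equation}\label{eq:thetaprime}
\theta'(t)=\sum_{k=1}^n\frac{2\im z_k}{|t-z_k|^2}-1\ \ge\ -1 .
\end{equation}
The polynomial $mm^*\theta'=-\ii\,(m'm^*-m\,(m^*)')-mm^*$ has degree $2n$ and vanishes at $\eta_2,\dots,\eta_{2n+1}$. These points are therefore all its zeros, and they are simple. In particular the $z_k$ are distinct, because a multiple zero of $m$ would be a nonreal zero of this polynomial.

\smallskip
The periodic function mentioned above is built from
\begin{equation*}
B(\zeta):=\frac{\zeta+\rho}{1+\rho\zeta},\qquad w(\zeta):=\frac{B(\zeta)}{\zeta}.
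\end{equation*}
For real $\xi$ we have $w(\ee^{\ii\xi})=\ee^{-\ii\chi(\xi)}$, where
\begin{equation*}
\chi(\xi):=2\arg(1+\rho\ee^{\ii\xi}),\qquad \chi'(\xi)=\frac{2\rho(\rho+\cos\xi)}{|1+\rho\ee^{\ii\xi}|^2},
\end{equation*}
with the principal argument. The function $\chi$ is odd and $2\pi$-periodic. Since $\cos\sigma=-\rho$, it increases from $-\alpha$ to $\alpha$ on $[-\sigma,\sigma]$ and decreases back to $-\alpha$ on $[\sigma,2\pi-\sigma]$, and its critical points are nondegenerate.

As $w$ has degree two, it follows that $w^{-1}(\Gamma)$ is the unit circle. The number of preimages in the open unit disc $\mathbb D$ is thus constant on the connected set $\widehat\C\setminus\Gamma$. It equals one for the value $0$, whose only preimage in $\mathbb D$ is $-\rho$. Hence $w$ maps $\mathbb D$ conformally onto $\widehat\C\setminus\Gamma$, with $w(0)=\infty$.

The next proposition is in the tradition of describing equioscillating functions by conformal maps, see~\cite{EY12}. The counting in its proof is akin to arguments with order stars~\cite{WHN78}.

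\begin{proposition}\label{prop:T}
There is a holomorphic function $T$ on $\Omega:=\C\setminus\{t\in\R:|t|\ge\omega\}$ with $T^*=T$ and the following properties.
\begin{enumerate}
\item[(i)] $W=w(\ee^{\ii T})$ on $\Omega$.
\item[(ii)] The restriction of $T$ to $(-\omega,\omega)$ extends to an increasing homeomorphism of $[-\omega,\omega]$ onto $[-\sigma,2\pi n+\sigma]$. It satisfies $\theta=-\chi\circ T$, and $T(\eta_{2k+1})=2\pi k-\sigma$, $T(\eta_{2k+2})=2\pi k+\sigma$ for $k=0,\dots,n$.
\item[(iii)] $0\le \im T(z)-\im z\le\log(3/\rho)$ for $z\in\C_+$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that $W$ omits $\Gamma$ on $\C_+$. Let $|\lambda|<1$. On the boundary of a large upper half-disc we have $|\lambda\ee^{\ii z}|\le|\lambda|<|s(z)|$. By Rouch\'e's theorem, $W=\lambda$ has exactly $n$ solutions in $\C_+$.

Now let $|\varphi|<\alpha$. For $k=1,\dots,n$ there is a point $x_k\in(\eta_{2k},\eta_{2k+1})$ with $\theta(x_k)=\varphi$ and $\theta'(x_k)>0$. For small $\delta>0$, the equation $W=\ee^{\ii\varphi-\delta}$ therefore has $n$ solutions
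\begin{equation*}
x_k+\ii\delta/\theta'(x_k)+\cO(\delta^2)\in\C_+ .
\end{equation*}
If $W(z)=\ee^{\ii\varphi}$ for some $z\in\C_+$, the open mapping theorem would give a further solution near $z$, which is impossible. So the open set $W(\C_+)$ misses the open arc, and hence also its closure $\Gamma$.

Consequently $\zeta:=(w|_{\mathbb D})^{-1}\circ W$ is a holomorphic map from $\C_+$ to $\mathbb D$. It has no zeros, since $W$ has no poles in $\C_+$. Thus $\zeta=\ee^{\ii T}$ with $T$ holomorphic on $\C_+$.

The monotonicity properties of $\theta$ and $\chi$ determine a unique increasing homeomorphism $T_0$ with the properties listed in~(ii). It is real-analytic with $T_0'>0$ on $(-\omega,\omega)$. This is clear away from the points $\eta_j$. Near an interior point $\eta_j$, nondegeneracy allows us to write $-\theta=\pm(\alpha-f_1^2)$ and $\chi=\pm(\alpha-f_2^2)$, with analytic local coordinates $f_1,f_2$ of positive derivative. There $T_0=f_2^{-1}\circ f_1$.

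Hence $T_0$ extends holomorphically to a neighbourhood of $(-\omega,\omega)$ and satisfies $w(\ee^{\ii T_0})=W$. Just above the interval it has positive imaginary part, so $\ee^{\ii T_0}=\zeta$ there. After adding a multiple of $2\pi$ to $T$, we have $T=T_0$ there. Reflection extends $T$ to $\Omega$, and~(i) and~(ii) follow.

To prove~(iii), note that $\zeta W=B(\zeta)$ can be written as
\begin{equation}\label{eq:outer}
\ee^{\ii(T(z)-z)}=\zeta(z)\ee^{-\ii z}=\frac{B(\zeta(z))}{s(z)},\qquad z\in\C_+.
\end{equation}
This function is holomorphic in $\C_+$. We have $|B(\zeta)|<1$, and $|s|\to1$ at every boundary point of $\C_+$, including $\infty$. By the maximum principle, the modulus of~\eqref{eq:outer} is at most $1$. On the other hand, $|\ee^{\ii z}|\le1$ and $|s|\le 1$ show that it is at least $\max\{|\zeta|,|B(\zeta)|\}$. This maximum is at least $\rho/3$, because $|\zeta|<\rho/3$ implies $|B(\zeta)|\ge(2\rho/3)/2$.
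\end{proof}

We keep the notation $\zeta=\ee^{\ii T}$ and record that $\zeta(z_k)=-\rho$. Fix $\tau\in(0,\sigma]$ and put
\begin{equation*}
\beta:=\chi(\tau),\qquad \gamma:=\tau-\beta.
\end{equation*}
Since $0<\arg(1+\rho\ee^{\ii\tau})<\tau/2$, we have $0<\beta<\tau<\pi$. Define nodes $u_0<v_0<\dots<u_n<v_n$ in $[-\omega,\omega]$ by $T(u_k)=2\pi k-\tau$ and $T(v_k)=2\pi k+\tau$. Then
\begin{equation}\label{eq:Wnodes}
W(u_k)=\ee^{\ii\beta},\qquad W(v_k)=\ee^{-\ii\beta},\qquad k=0,\dots,n.
\end{equation}
Let $\ell_u(t):=\prod_k(t-u_k)$, $\ell_v(t):=\prod_k(t-v_k)$ and $\ell:=\ell_u\ell_v$. To a polynomial $p$ of degree $\le n$ we assign the vectors
\begin{equation*}
\mathbf u(p):=\Bigl(\mu(u_k)\frac{p(u_k)}{m(u_k)}\Bigr)_{k=0}^n,\qquad
\mathbf v(p):=\Bigl(\mu(v_k)\frac{p(v_k)}{m(v_k)}\Bigr)_{k=0}^n,\qquad
\mu:=\frac{|m|}{|\ell'|^{1/2}}.
\end{equation*}
Both maps are linear bijections onto $\C^{n+1}$. The divided difference of $pp^*$ at the $2n+2$ nodes vanishes, and $\ell'(u_k)<0<\ell'(v_k)$. Therefore $\mathbf u(p)$ and $\mathbf v(p)$ have the same Euclidean norm, so that
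\begin{equation*}
\mathbf v(p)=U\mathbf u(p)\qquad\text{for a unitary matrix } U.
\end{equation*}
The matrix $U^{\top}U$ is symmetric and unitary. Its real and imaginary parts are commuting real symmetric matrices, so it has an orthonormal basis of real eigenvectors. Because $\mathbf u(m)$ and $\mathbf v(m)$ are real, $\mathbf u(m)$ is an eigenvector with eigenvalue $1$.

To locate the other eigenvalues we use Pick's theorem in the following form, see~\cite{Do74}. If $\Phi$ is holomorphic on $\C_+$ with $\im\Phi\ge0$, then the matrix
\begin{equation}\label{eq:pick}
\Pi_{kl}:=\frac{\Phi(z_k)-\overline{\Phi(z_l)}}{z_k-\bar z_l},\qquad k,l=1,\dots,n,
\end{equation}
is positive definite, unless $\Phi$ is a real rational function of degree $\le n-1$.

\begin{proposition}\label{prop:eig}
The eigenvalue $1$ of $U^\top U$ is simple. All other eigenvalues have the form $\ee^{-2\ii\psi}$ with $0<\psi<\gamma$.
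\end{proposition}
\begin{proof}
There is nothing to prove for $n=0$, so let $n\ge1$. Let $\mathbf u(p)$ be a real eigenvector with eigenvalue $\ee^{-2\ii\psi}$, where $\gamma\le\psi\le\pi$. It suffices to show that $p$ is a multiple of $m$.

Multiplying the eigenvalue equation by $\overline U$ gives $\mathbf v(p)=\ee^{-2\ii\psi}\overline{\mathbf v(p)}$, so $\ee^{\ii\psi}\mathbf v(p)$ is real. Put $P:=pm^*$, which equals $|m|^2p/m$ on $\R$. Then $P$ is real at the nodes $u_k$, and $\ee^{\ii\psi}P$ is real at the nodes $v_k$. Hence
\begin{equation*}
P-P^*=2\ii\,\ell_uX,\qquad \ee^{\ii\psi}P-\ee^{-\ii\psi}P^*=2\ii\,\ell_vY
\end{equation*}
with real polynomials $X,Y$ of degree $\le n-1$. Since $P^*=p^*m$ vanishes at the points $z_k$, we obtain
\begin{equation}\label{eq:XY}
Y(z_k)=\frac{\ee^{\ii\psi}}{A(z_k)}\,X(z_k),\qquad\text{where } A:=\ell_v/\ell_u .
\end{equation}

We now interpolate the values $\ee^{\ii\psi}/A(z_k)$ by a function with nonnegative imaginary part. Let
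\begin{equation*}
N:=\frac{\sin((T-\tau)/2)}{\sin((T+\tau)/2)}=\frac{\zeta-\ee^{\ii\tau}}{\ee^{\ii\tau}\zeta-1}.
\end{equation*}
As a M\"obius function of $\zeta$, this maps the unit circle to $\R\cup\{\infty\}$ and $0$ to $\ee^{\ii\tau}\in\C_+$. Thus $N$ maps $\C_+$ into $\C_+$. It takes the same value at all points $z_k$, namely
\begin{equation*}
N(z_k)=B(\ee^{\ii\tau})=\ee^{\ii\tau}w(\ee^{\ii\tau})=\ee^{\ii\gamma}.
\end{equation*}
On each interval $(u_k,v_k)$ the function $N$ is negative. So $\arg N$ is a bounded positive harmonic function on $\C_+$ with boundary value $\pi$ on these intervals. It therefore dominates the Poisson integral of $\pi$ times their indicator function. That integral is $\sum_k\arg\frac{z-v_k}{z-u_k}$, which is a branch of $\arg A$. Hence
\begin{equation*}
0<\arg A\le\arg N<\pi\qquad\text{on }\C_+,
\end{equation*}
and both $-1/A$ and $N/A$ have nonnegative imaginary part.

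Since $\gamma\le\psi\le\pi$, we can write $\ee^{\ii\psi}=\lambda_2\ee^{\ii\gamma}-\lambda_1$ with $\lambda_1,\lambda_2\ge0$. The function
\begin{equation*}
\Phi:=(\lambda_2N-\lambda_1)/A
\end{equation*}
has $\im\Phi\ge0$ on $\C_+$, and~\eqref{eq:XY} becomes $Y(z_k)=\Phi(z_k)X(z_k)$. Moreover, $\Phi$ is not a real rational function of degree $\le n-1$. Indeed, if $\lambda_2=0$, then $\Phi=-1/A$ has degree $n+1$. If $\lambda_2>0$, then $\Phi(\ii y)$ tends to the nonreal number $\lambda_2\ee^{\ii\tau}-\lambda_1$ as $y\to+\infty$, because $\zeta(\ii y)\to0$ by Proposition~\ref{prop:T}(iii). So the matrix~\eqref{eq:pick} is positive definite.

The polynomial
\begin{equation*}
D(z,z'):=\frac{Y(z)X(z')-X(z)Y(z')}{z-z'}
\end{equation*}
has degree $\le n-2$ in $z$ (it is zero if $n=1$). Hence $\sum_kD(z_k,z')/m'(z_k)=0$ for all $z'$. Also $D(z_k,\bar z_l)=X(z_k)\Pi_{kl}\overline{X(z_l)}$. With $c_k:=X(z_k)/m'(z_k)$ we get $\sum_{k,l}c_k\Pi_{kl}\bar c_l=0$. Thus all $c_k$ vanish, and $X=0$. This means $pm^*=p^*m$. As $m$ and $m^*$ are coprime, $p$ is a multiple of $m$.
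\end{proof}

The next proof sums the linearized error inequalities with positive weights. This device underlies Ruttan's sufficient condition~\cite[Theorem~2.1]{Ru85}, see also~\cite{Zh26}. For $\tau<\sigma$, our nodes are not the extreme points of the error of $s$.

\begin{proposition}\label{prop:rigid}
Let $0<\tau\le\sigma$ and $\beta=\chi(\tau)$, and assume $\tau+\beta\le\pi$. If $r\in\mathcal R_n$ satisfies $|r(t)-\ee^{\ii t}|\le\sin\beta$ on $[-\omega,\omega]$, then $r=(\cos\beta)\,s$.
\end{proposition}
\begin{proof}
Since $\beta<\tau\le\pi-\beta$, the number $c:=\cos\beta$ is positive. Write $r=c\,p/q$ with $\deg p,\deg q\le n$. Expanding $|cp-\ee^{\ii t}q|^2\le(1-c^2)|q|^2$ gives
\begin{equation*}
c\,\bigl(|p(t)|^2+|q^*(t)|^2\bigr)\le2\re\bigl(p(t)q^*(t)\ee^{-\ii t}\bigr),\qquad |t|\le\omega.
\end{equation*}
We insert $\ee^{-\ii t}=W|m|^2/m^2$, divide by $|\ell'(t)|$, and sum over the $2n+2$ nodes. With $\mathbf a:=\mathbf u(p)$ and $\mathbf b:=\mathbf u(q^*)$, the values~\eqref{eq:Wnodes} yield
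\begin{equation}\label{eq:summed}
c\,\bigl(|\mathbf a|^2+|\mathbf b|^2\bigr)\le\re\ \mathbf b^\top\bigl(\ee^{\ii\beta}I+\ee^{-\ii\beta}U^\top U\bigr)\mathbf a .
\end{equation}
Choose a real orthonormal eigenbasis of $U^\top U$ whose vector of index $0$ is a multiple of $\mathbf u(m)$. By Proposition~\ref{prop:eig}, the remaining eigenvalues are $\ee^{-2\ii\psi_j}$ with $0<\psi_j<\gamma$, $j=1,\dots,n$. In terms of the coordinates $a_j,b_j$ of $\mathbf a,\mathbf b$, inequality~\eqref{eq:summed} reads
\begin{equation*}
c\,|a_0-\bar b_0|^2+\sum_{j=1}^n\Bigl(c\,\bigl(|a_j|^2+|b_j|^2\bigr)-2\cos(\beta+\psi_j)\re\bigl(\ee^{-\ii\psi_j}a_jb_j\bigr)\Bigr)\le0 .
\end{equation*}
Here $\beta<\beta+\psi_j<\tau\le\pi-\beta$, so $|\cos(\beta+\psi_j)|<c$. It follows that $a_j=b_j=0$ for $j\ge1$, and that $a_0=\bar b_0$. Thus $p=\lambda m$ and $q^*=\bar\lambda m$ for some $\lambda\neq0$, which gives $p/q=m/m^*=s$.
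\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The upper bound follows from Remark~\ref{rmk:multiples}. If $\omega\ge(n+1)\pi$, then $\Eu=2$, and $\Ec=1=F(2)$ by Proposition~\ref{prop:threshold}. So let $\omega<(n+1)\pi$.

Suppose $\Eu\le1$, that is, $\alpha\le\pi/3$. Take $\tau=\sigma$. Then $\beta=\alpha$ and $\tau+\beta=(\pi+3\alpha)/2\le\pi$. Every Chebyshev approximant has error at most $H(\Eu)=\sin\alpha$. By Proposition~\ref{prop:rigid}, it equals $(\cos\alpha)s=(1-(\Eu)^2/2)s$. By~\eqref{eq:multiple}, its error is exactly $\sin\alpha=F(\Eu)$.

Suppose now $1<\Eu<2$, that is, $1/2<\rho<1$. Define $\beta\in(\pi/3,\pi/2)$ by
\begin{equation*}
\cos\beta=\frac{1-\rho}{2\rho}=\frac1{\Eu}-\frac12,
\end{equation*}
so that $\sin\beta=F(\Eu)$. Take $\tau:=\pi-\beta$. Then $\tau<2\pi/3<\sigma$, and
\begin{equation*}
\im\bigl((1+\rho\ee^{\ii\tau})\ee^{-\ii\beta/2}\bigr)=\rho\sin\tfrac{3\beta}2-\sin\tfrac\beta2=\bigl(\rho(1+2\cos\beta)-1\bigr)\sin\tfrac\beta2=0 .
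\end{equation*}
Both $\arg(1+\rho\ee^{\ii\tau})$ and $\beta/2$ lie in $(0,\pi/2)$, so they are equal. Thus $\chi(\tau)=\beta$, and $\beta<\chi(\sigma)=\alpha$.

If $\Ec\le\sin\beta$, Proposition~\ref{prop:rigid} would show that $(\cos\beta)s$ is a Chebyshev approximant. By~\eqref{eq:multiple}, however, its squared error is $1+\cos^2\beta-2\cos\beta\cos\alpha>\sin^2\beta$. Hence $\Ec>F(\Eu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We first prove Proposition~\ref{prop:freq}. We then construct, in Proposition~\ref{prop:construct}, a rational function whose error is close to $F(\Eu)$ away from the endpoints of the interval. The theorem follows because, by Proposition~\ref{prop:freq}, a moderate change of the interval has little effect on $\Eu$ when $n$ is large.

\smallskip
We keep the notation of Section~\ref{sec:bounds} and assume that $n\ge1$ and that $\Eu$ lies in a compact set $J\subset(0,2)$. All constants, including those in $\cO$-terms, depend only on $J$. The letter $C$ may change its value from line to line. Put
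\begin{equation*}
h:=\log(1/\rho),\qquad \Lambda(z):=T(z)-z.
\end{equation*}
By Proposition~\ref{prop:T}(iii) and reflection, $\im\Lambda$ is bounded on $\Omega$ and has the sign of $\im z$. This sign condition and the gradient estimate for bounded harmonic functions give
\begin{equation}\label{eq:grad}
T'\ge1\ \text{ on }(-\omega,\omega),\qquad |T'(z)-1|\le\frac{C}{\operatorname{dist}(z,\partial\Omega)}\ \text{ on }\Omega .
\end{equation}
Define $y_1<\dots<y_n$ in $(-\omega,\omega)$ by $T(y_k)=(2k-1)\pi$, and let $y_0:=-\omega$ and $y_{n+1}:=\omega$. The interval $[y_k,y_{k+1}]$ contains $[\eta_{2k+1},\eta_{2k+2}]$, on which $\theta$ decreases by $2\alpha$. So~\eqref{eq:thetaprime} and $T'\ge1$ give
\begin{equation}\label{eq:gaps}
2\alpha\le y_{k+1}-y_k\le2\pi,\qquad k=0,\dots,n.
\end{equation}
In particular, $\omega-|y_k|\ge2\alpha d_k$ for $k=1,\dots,n$, where $d_k:=\min\{k,n+1-k\}$.

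\begin{proof}[Proof of Proposition~\ref{prop:freq}]
We compute the increase of $\Lambda$ across the interval in two ways. On the one hand, \eqref{eq:gaps} gives
\begin{equation}\label{eq:first}
\Lambda(y_n)-\Lambda(y_1)=2\pi(n-1)-(y_n-y_1)=2\pi n-2\omega+\cO(1).
\end{equation}
The second computation uses~\eqref{eq:outer} and requires the positions of the zeros of $s$.

For $1\le k\le n-1$, we have $\omega-|t|\ge\alpha d_k$ on $[y_k,y_{k+1}]$. By~\eqref{eq:grad}, $y_{k+1}-y_k=2\pi+\cO(1/d_k)$. Summing from either end and using $\sum_{j\le k}1/d_j\le2\sum_{j\le k}1/j$, we get
\begin{equation}\label{eq:yk}
\omega+y_k=2\pi k+\cO(\log(k+1)),\qquad \omega-y_{n+1-k}=2\pi k+\cO(\log(k+1)).
\end{equation}
Let $k_0$ be a sufficiently large constant, and let $d_k\ge k_0$. On the disc $|z-y_k|\le h+1$, \eqref{eq:grad} gives
\begin{equation*}
T(z)=(2k-1)\pi+z-y_k+\cO(1/d_k).
\end{equation*}
By Rouch\'e's theorem on the circle $|z-y_k-\ii h|=1$, the equation $T(z)=(2k-1)\pi+\ii h$ has a solution inside that circle. At this solution $\ee^{\ii T}=-\rho$, so it is a zero of $m$. Different $k$ give different zeros. We may therefore number the zeros so that
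\begin{equation}\label{eq:zk}
z_k=y_k+\ii h+\cO(1/d_k)\qquad\text{if } d_k\ge k_0.
\end{equation}
At most $2k_0$ zeros remain. All $n$ zeros satisfy $0<\im z_k\le\im T(z_k)=h$.

Consider the line $\im z=h+1$ and the points $z_\pm:=\pm\omega+\ii(h+1)$ on it. Up to a constant, a continuous branch of $\arg s$ on this line is
\begin{equation*}
S(z):=\sum_{k=1}^n\arg\frac{z-z_k}{z-\bar z_k}=\sum_{k=1}^n\arg\Bigl(1-\frac{2\ii\im z_k}{z-\bar z_k}\Bigr).
\end{equation*}
Here each argument is taken in $(-\pi,\pi)$, which is possible because $z-z_k$ and $z-\bar z_k$ lie in $\C_+$. For $d_k\ge k_0$, the estimates~\eqref{eq:gaps}, \eqref{eq:yk} and~\eqref{eq:zk} give
\begin{equation*}
|z_--\bar z_k|\ge k/C,\qquad z_--\bar z_k=-2\pi k+\cO(\log(k+1)).
\end{equation*}
So the $k$th term of $S(z_-)$ equals
\begin{equation*}
\frac{h}{\pi k}+\cO\Bigl(\frac{\log(k+1)}{k^2}+\frac1{k\,d_k}\Bigr).
\end{equation*}
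These error terms have a bounded sum, and the remaining zeros contribute $\cO(1)$. Hence $S(z_-)=(h/\pi)\log n+\cO(1)$. Counting from the right end gives $S(z_+)=-(h/\pi)\log n+\cO(1)$ in the same way.

On the line we have $|\zeta|\le\ee^{-h-1}<\rho$. Thus $\zeta+\rho$ and $1+\rho\zeta$ have positive real parts, and $B(\zeta)$ has a continuous argument with values in $(-\pi,\pi)$. Taking arguments in~\eqref{eq:outer}, we obtain
\begin{equation}\label{eq:second}
\re\bigl(\Lambda(z_+)-\Lambda(z_-)\bigr)=S(z_-)-S(z_+)+\cO(1)=\frac{2h}\pi\log n+\cO(1).
\end{equation}
Finally, join $y_1$ to $z_-$ by a vertical segment followed by a horizontal one. This path has bounded length, and its distance from $\partial\Omega$ is at least $\min\{2\alpha,1\}$. By~\eqref{eq:grad}, $\Lambda(z_-)=\Lambda(y_1)+\cO(1)$. Likewise $\Lambda(z_+)=\Lambda(y_n)+\cO(1)$. Comparing~\eqref{eq:first} with~\eqref{eq:second} and inserting $h=\log(2/\Eu)$ completes the proof.
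\end{proof}

The approximant in the next proof perturbs the numerator and the denominator of $s$ with opposite signs. In the variable $T$, the perturbation has period $4\pi$, twice the period of the error of $s$.

\begin{proposition}\label{prop:construct}
Let $J\subset[1,2)$ be compact. There are constants $C$ and $L_0>0$ such that
\begin{equation*}
E^c_{n,\omega-L}\le F(\Eu)+C/L\qquad\text{whenever } \Eu\in J \text{ and } L_0\le L<\omega .
\end{equation*}
\end{proposition}
\begin{proof}
We first construct a function $R$, not necessarily rational, with error at most $F(\Eu)$. Since $1/2\le\rho<1$, we may set
\begin{equation*}
c:=\frac{1-\rho}{2\rho},\qquad \varepsilon:=\sqrt{(2\rho-1)(1+\rho)},\qquad K(\xi):=\ee^{\ii\xi/2}+\rho\ee^{-\ii\xi/2}.
\end{equation*}
Then $F(\Eu)^2=1-c^2$. Let $\xi$ be real, and write $K=K(\xi)$ and $x=\cos\xi$. We have
\begin{equation*}
|K|^2=1+\rho^2+2\rho x,\qquad \re(K^2\ee^{-\ii\xi})=1-\rho^2+2\rho x+2\rho^2x^2,
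\end{equation*}
and therefore
\begin{align}
&\bigl|c(K+\varepsilon)-\ee^{\ii\xi}(\overline K-\varepsilon)\bigr|^2-(1-c^2)|K-\varepsilon|^2\notag\\
&\qquad=2c\,\Bigl(c\,(|K|^2+\varepsilon^2)-\re\bigl((K^2-\varepsilon^2)\ee^{-\ii\xi}\bigr)\Bigr)\notag\\
&\qquad=2c\,\Bigl(-2\rho^2x^2+(\varepsilon^2-2\rho+2\rho c)\,x+c\,(1+\rho^2+\varepsilon^2)-1+\rho^2\Bigr)\notag\\
&\qquad=-4c\rho^2(x+c)^2\ \le\ 0.\label{eq:identity}
\end{align}
The values $K(\xi)$ lie on an ellipse which meets $\R$ only at $\pm(1+\rho)$, and $0\le\varepsilon<1+\rho$. By compactness, $|K-\varepsilon|\ge1/C$. Define
\begin{equation*}
G:=\frac1{K(T)}=\frac{\ee^{\ii T/2}}{\ee^{\ii T}+\rho}\ \text{ on }\Omega,\qquad
R:=c\,s\,\frac{1+\varepsilon G}{1-\varepsilon\overline G}\ \text{ on }(-\omega,\omega).
\end{equation*}
On $(-\omega,\omega)$ we have $|G|\le C$ and $|1-\varepsilon\overline G|\ge1/C$. There, with $K=K(T)$, Proposition~\ref{prop:T}(i) reads $W=\ee^{-\ii T}K/\overline K$. Hence
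\begin{equation*}
R(t)\ee^{-\ii t}=c\,\ee^{-\ii T}\,\frac{K+\varepsilon}{\overline K-\varepsilon},
\end{equation*}
and~\eqref{eq:identity} gives
\begin{equation}\label{eq:Rerror}
|R(t)-\ee^{\ii t}|\le F(\Eu),\qquad |t|<\omega.
\end{equation}

Next we approximate $G$ by a rational function with denominator $m$. The function $G$ is meromorphic on $\Omega$. Since $|\ee^{\ii T}|\ge1$ on $\Omega\setminus\C_+$, its poles are the zeros $z_k$ of $W$, and they are simple.

Let $k_1$ be a constant positive integer, to be fixed in a moment, and let $L_0\ge4\pi(k_1+1)$. From $L_0<\omega<(n+1)\pi$ we get $n>2k_1$. Define $t_-<t_+$ by $T(t_-)=2\pi k_1$ and $T(t_+)=2\pi(n-k_1)$. By~\eqref{eq:gaps},
\begin{equation}\label{eq:tpm}
2\alpha k_1\le\omega\mp t_\pm\le2\pi(k_1+1).
\end{equation}
Using~\eqref{eq:grad}, we fix $k_1$ so large that $|T'-1|\le1/(h+1)$ on the two lines $\re z=t_\pm$. We claim that
\begin{equation}\label{eq:Gdecay}
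|G(z)|\le C\ee^{-|\im z|/2}
\end{equation}
on these lines. Write $y=\im z$, and recall that $|G|=|\zeta|^{1/2}/|\zeta+\rho|$.
\begin{itemize}
\item If $y\le0$, then $|\zeta|\ge\ee^{|y|}$, so $|G|\le|\zeta|^{-1/2}/(1-\rho)\le C\ee^{-|y|/2}$.
\item If $y\ge h+1$, then $|\zeta|\le\ee^{-y}\le\rho/\ee$, so $|G|\le C\ee^{-y/2}$.
\item If $0\le y\le h+1$, then $\re T(z)$ differs by at most $1$ from a multiple of $2\pi$. So $\re\zeta>0$, and $|G|\le\ee^{-y/2}/\rho$.
\end{itemize}
This proves~\eqref{eq:Gdecay}. The first two estimates hold throughout the strip $t_-\le\re z\le t_+$.

Let $G_0$ be the sum of the principal parts of $G$ at its poles in this strip. Then $G_0=g/m$ for a polynomial $g$ of degree $\le n-1$. We apply the residue theorem on rectangles whose height tends to infinity. For $t_-<t<t_+$ this gives
\begin{equation*}
G(t)-G_0(t)=\frac1{2\pi\ii}\Bigl(\int_{t_+-\ii\infty}^{t_++\ii\infty}-\int_{t_--\ii\infty}^{t_-+\ii\infty}\Bigr)\frac{G(z)}{z-t}\,\mathrm dz .
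\end{equation*}
If $|t|\le\omega-L$, then~\eqref{eq:tpm} shows that $t$ lies between $t_-$ and $t_+$, at distance at least $L/2$ from both. So~\eqref{eq:Gdecay} yields $|G(t)-G_0(t)|\le C/L$.

Now put
\begin{equation*}
r:=c\,\frac{m+\varepsilon g}{m^*-\varepsilon g^*}\in\mathcal R_n .
\end{equation*}
On the real line $r=c\,s\,(1+\varepsilon G_0)/(1-\varepsilon\overline{G_0})$. Recall that $|G|\le C$ and $|1-\varepsilon\overline G|\ge1/C$. After enlarging $L_0$, it follows that $|r-R|\le C/L$ on $[-\omega+L,\omega-L]$. Together with~\eqref{eq:Rerror}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $n=0$, every element of $\mathcal R_0$ is a multiple of a unitary function. So $E^c_{0,\omega}=H(E^u_{0,\omega})$ by Remark~\ref{rmk:multiples}. This case can also be read off from~\cite[Example~4]{Ja24}.

We turn to~\eqref{eq:rate}. Since $\Ec\le1$, we may assume that $n$ is large. By Theorem~\ref{thm:bounds}, we may also assume that $E:=\Eu$ lies in $[1,E_0]$. Put
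\begin{equation*}
J:=[1,1+E_0/2]\subset[1,2),\qquad \delta:=(\log n)^{-1/2}.
\end{equation*}
For large $n$, both $E$ and $E\ee^{\delta}$ lie in $J$. By Remark~\ref{rmk:scale}, there is $\omega'>\omega$ with $E^u_{n,\omega'}=E\ee^\delta$. Applying Proposition~\ref{prop:freq} to $\omega$ and to $\omega'$ gives
\begin{equation*}
L:=\omega'-\omega=\frac{\delta\log n}{\pi}+\cO(1)=\frac{\sqrt{\log n}}{\pi}+\cO(1).
\end{equation*}
Thus $L_0\le L<\omega'$ for large $n$. We apply Proposition~\ref{prop:construct} at the frequency $\omega'$. Since $F$ is Lipschitz continuous on $[1,2]$, we obtain
\begin{equation*}
\Ec=E^c_{n,\omega'-L}\le F(E\ee^\delta)+\frac CL\le F(E)+\frac{C}{\sqrt{\log n}} .
\end{equation*}
This proves~\eqref{eq:rate}.

If $\Eu>E_0$, then $\Ec-F(\Eu)\le1-F(E_0)$. Combined with~\eqref{eq:rate}, this shows that the upper limit of the supremum in~\eqref{eq:limit} is at most $1-F(E_0)$, which tends to $0$ as $E_0\to2$. The supremum is nonnegative by Theorem~\ref{thm:bounds}, and~\eqref{eq:limit} follows.
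\end{proof}

\end{document}
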